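# Conformal Policy Learning with Exact Safety under Unknown Propensity Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A treatment rule is safe if it rarely treats someone who would have fared better under control. Jin and Egami (2026) showed that, with a known propensity score, this harm rate can be controlled exactly in finite samples while welfare converges to its constrained optimum. With an estimated propensity score, their safety guarantee is only asymptotic.

In this paper, we assume only that the propensity score belongs to a given class. For every separable class, we construct a procedure that is exactly safe at each sample size, with no model for the covariates or outcomes. At every distribution, its limiting welfare is at least that of any other safe procedure. For universal Glivenko–Cantelli classes, including logistic models and Hölder balls of any smoothness, this welfare equals the known-propensity optimum. Among convex classes, that condition is also necessary. When only bounds on the propensity score are known, we identify the optimum explicitly. We also give an exactly valid conformal p-value that accepts black-box outcome models, needs no propensity estimate, and has a nonasymptotic welfare guarantee.

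## 1 Introduction

Policy learning uses past data to decide which future individuals to treat (Manski, 2004; Kitagawa and Tetenov, 2018). A rule that raises the average outcome may still hurt many of its recipients, so a decision maker may want to cap the probability of harm.

Formally, we observe features $X_i$, a binary treatment $T_i$ and a binary outcome $Y_i=Y_i(T_i)$ for $n$ units. Given $\alpha\in(0,1)$, we seek a possibly randomized rule $\hat\pi$ with high welfare such that, for a new unit,

$$
\mathbb P\big(Y_{n+1}(\hat\pi(X_{n+1}))<Y_{n+1}(0)\big)\le\alpha. \tag{1.1}
$$

The main result of Jin and Egami (2026) is that exact safety and asymptotic optimality are compatible when the propensity score $e(x)=\mathbb P(T=1\mid X=x)$ is known. Their conformal policy learning (CPL) satisfies (1.1) for every $n$. It attains the optimal welfare in the limit if the outcome models are consistent and the oracle score has no point mass (their Theorems 3.1, 3.4, 4.1 and 4.2). When $e$ must be estimated, they regard some excess harm as unavoidable and bound it asymptotically.

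In this paper, we ask what is possible when we know only that $e$ lies in a class $\mathcal E$. Three situations motivate the question.

**Example 1 (Parametric assignment).** Treatment follows a logistic model with unknown coefficients.

**Example 2 (Smooth assignment).** The propensity score lies in a Hölder ball, which may be too large for estimation at the rate $n^{-1/4}$.

**Example 3 (Lost logs).** A platform kept its assignment probabilities between $0.1$ and $0.9$ but did not record them.

### 1.1 Overview of contributions

We first construct a conformal p-value that yields (1.1) whenever $e\in\mathcal E$ (Theorem 1), and we bound its welfare loss in finite samples (Theorem 2). The choice $\mathcal E=\{e\}$ recovers the safety and optimality guarantees of Jin and Egami, now with a rate and without the no-point-mass condition.

We next solve the problem for an arbitrary class. One exactly safe procedure asymptotically matches or beats every safe procedure at every distribution (Theorem 3).

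We then evaluate this optimum. Nothing is lost relative to a known propensity score if $\mathcal E$ is a universal Glivenko–Cantelli class, as in Examples 1 and 2. For convex classes and $\alpha<1/2$, this condition cannot be weakened (Theorem 4). For classes like Example 3, we determine the loss exactly (Theorem 5).

Section 2 sets up the problem. Section 3 develops the p-value, Section 4 treats arbitrary classes, and Section 5 treats propensity bounds. Section 6 discusses limitations. All proofs are in the appendices.

### 1.2 Related Work

The closest work is Jin and Egami (2026), from which we take the proxy label, selective calibration and the welfare benchmark. The sharp bound on the conditional harm rate appears in Zhang et al. (2013) and Kallus (2022). Li et al. (2023) learn harm-constrained policies, and Scauda et al. (2026) study the population problem.

Our p-value descends from those of Vovk et al. (2005), Tibshirani et al. (2019) and Jin and Candès (2023). Doubly robust calibration with estimated weights leaves a remainder term (Yang et al., 2024; Bai and Jin, 2026). Jin et al. (2023) and Gibbs et al. (2025) obtain finite-sample coverage of prediction sets over families of weights. We combine three established devices: augmented inverse weighting (Robins et al., 1994), maximizing a p-value over a nuisance parameter (see Berger and Boos, 1994), and randomly rounding bounded variables to obtain exact tests (Schlag, 2008). Section 4 uses Donoho's (1988) idea of optimizing a functional over all laws close to the empirical one.

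Our impossibility arguments follow Robins and Ritov (1997), who showed that rapidly oscillating propensity scores defeat uniformly valid inference. Ji et al. (2023, Section 6.2) and Tao et al. (2026) prove related negative results for treatment effects. We identify which convex classes create this obstruction for safe policy learning, and the exact welfare it costs under propensity bounds. The first of these results relies on van Handel's (2013) characterization of universal Glivenko–Cantelli classes.

## 2 Problem Setup and Conceptual Framework

### 2.1 Problem Setup

The following assumptions hold throughout.

**Assumption 1 (Sampling).** The vectors $(X_i,Y_i(0),Y_i(1),T_i)$, including those of any training sample and the test unit, are i.i.d. Moreover, $T\perp(Y(0),Y(1))\mid X$ and $0<e(x)<1$.

**Assumption 2 (Measurability).** The feature space $\mathcal X$ is standard Borel. The class $\mathcal E$ is a nonempty set of measurable maps $\mathcal X\to(0,1)$. It is separable, meaning that it has a countable subset that is dense for the topology of pointwise convergence.

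Let $P$ be the law of $O=(X,T,Y)$, let $Q$ be the law of $X$, and put $p(t,y\mid x)=P(T=t,Y=y\mid X=x)$. We write $Q[h]=\int h\,dQ$ and $\|h\|_1=Q[|h|]$. Define

$$
\mu_t(x)=\mathbb E[Y(t)\mid X=x],\quad \tau=\mu_1-\mu_0,\quad q_1=1-\mu_1,\quad q_0=\mu_0,\quad \gamma=\min\{q_0,q_1\}.
$$

The proxy for harm is $Z=T(1-Y)+(1-T)Y$. It satisfies $\mathbb E[Z\mid X,T=t]=q_t(X)$.

A *model* is a candidate $\theta=(f,\nu_0,\nu_1)$ for $(e,\mu_0,\mu_1)$, with $f\in\mathcal E$ and arbitrary measurable $\nu_t:\mathcal X\to[0,1]$. It determines a conditional law $p_\theta(t,y\mid x)$ and the function $\gamma_\theta=\min\{\nu_0,1-\nu_1\}$. For a covariate law $Q'$, we write $Q'\otimes\theta$ for the resulting law of $O$.

### 2.2 Harm Rate

A *policy* is a measurable map $\pi:\mathcal X\to[0,1]$ giving the probability of treatment. A *procedure* with sample size $m$ is a measurable function $F(O_1,\dots,O_m,x)\in[0,1]$ with the same meaning. Training data count toward $m$, and auxiliary randomness is averaged out. The mean policy of $F$ is $\pi_{F,P}(x)=\int F(o,x)\,dP^m(o)$.

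We call $F$ *safe* if (1.1) holds under every law satisfying Assumption 1 with $e\in\mathcal E$. The conditional probability of harm is at most $\gamma(X)$, and one coupling of the potential outcomes attains this bound (Kallus, 2022). Hence $F$ is safe if and only if

$$
Q'[\gamma_\theta\,\pi_{F,Q'\otimes\theta}]\le\alpha\qquad\text{for all }Q'\text{ and all models }\theta. \tag{2.1}
$$

### 2.3 Two Welfare Benchmarks

The welfare gain of $F$ over treating nobody is $G(F;P)=Q[\tau\pi_{F,P}]$. For a cost function $\kappa\ge0$, let

$$
V(\kappa)=\sup\{Q[\tau\pi]:\ Q[\kappa\pi]\le\alpha\}.
$$

The benchmark of Jin and Egami, with randomized policies allowed, is $V^*(P)=V(\gamma)$. Our second benchmark is

$$
V_{\mathcal E}(P)=\sup\{G(F;P):\ F\text{ is safe, with any sample size}\}.
$$

The procedures in this supremum may be tailored to $P$. By (2.1), $V_{\mathcal E}(P)\le V^*(P)$ whenever $e\in\mathcal E$.

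We measure the size of $\mathcal E$ by its bracketing number $N(\delta)$. This is the least number of pairs $f_j^-\le f_j^+$ with $Q[f_j^+-f_j^-]\le\delta$ such that each $f\in\mathcal E$ satisfies $f_j^-\le f\le f_j^+$ everywhere for some $j$.

## 3 Conformal Policy Learning with a Class of Propensity Scores

In this section, $O_1,\dots,O_n$ are calibration data. All fitted functions come from a separate training sample.

### 3.1 Warm-up: Two Conservative Solutions

If CPL calibrates on every unit, its weights equal one and it needs no propensity score. However, it then charges each treated unit $eq_1+(1-e)q_0$, which generally exceeds $\gamma$.

One can instead calibrate on the better arm, reweight by each $f\in\mathcal E$, and keep the largest p-value. This is also safe. However, incorrect candidates $f$ bias the estimated harm, and the maximum inherits their bias.

We therefore reweight only the residuals from an outcome model. If that model is accurate, all candidates estimate nearly the same quantity. If it is inaccurate, the true candidate still protects against harm.

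### 3.2 Proposed Method

Take three fitted functions:

- a score $s:\mathcal X\to\mathbb R\cup\{\infty\}$, with eligible set $D=\{s<\infty\}$;
- an inclusion function $g:\mathcal X\times\{0,1\}\to[0,1]$ with $g(x,0)+g(x,1)>0$;
- a prediction $c:\mathcal X\to[0,1]$ of $\gamma$.

For $f\in\mathcal E$, define

$$
W_f(x,t)=\frac{g(x,t)}{f(x)g(x,1)+(1-f(x))g(x,0)},\qquad
\psi_f(O)=\mathbf 1_D(X)\big\{c(X)+W_f(X,T)(Z-c(X))\big\}.
$$

Let $B\ge1$ bound $W_f(x,t)$ for all $x\in D$, $t\in\{0,1\}$ and $f\in\mathcal E$. This can be arranged by shrinking $D$. With $A=(B-1)\sup c$, we have $-A\le\psi_f\le B$.

Because $\psi_f$ can be negative, the usual rank argument does not apply, and we round it at random. Draw independent $U_1,\dots,U_{n+1}\sim\mathrm{Unif}(0,1)$ and $\xi_1,\dots,\xi_n\sim\mathrm{Unif}(-A,B)$. Write $i\preceq n+1$ if $(s(X_i),U_i)\le(s(X_{n+1}),U_{n+1})$ lexicographically. Set

$$
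K_f=\sum_{i=1}^n\mathbf 1\big\{\xi_i<\psi_f(O_i)\mathbf 1\{i\preceq n+1\}\big\},\qquad
\rho(k)=\int_0^B\mathbb P\Big\{\mathrm{Bin}\Big(n,\frac{A+r}{A+B}\Big)\le k\Big\}\,dr.
$$

Our p-value is

$$
p_{n+1}=\rho\Big(\max_{f\in\mathcal E}K_f\Big)\ \text{ if }X_{n+1}\in D,\qquad p_{n+1}=1\ \text{ otherwise}. \tag{3.1}
$$

We treat the test unit when $p_{n+1}\le\alpha$. For $g\equiv1$, $c\equiv0$ and $B=1$, formula (3.1) reduces on $D$ to the ordinary conformal p-value $(1+\sum_iZ_i\mathbf 1\{i\preceq n+1\})/(n+1)$.

Theorem 1 gives the safety guarantee. Its proof is in Appendix A.1.

**Theorem 1 (Exact safety).** *For any $s,g,c,B$ as above, any $n\ge1$ and any $\alpha\in(0,1)$, conditionally on the training sample,*

$$
\mathbb P\big(Y_{n+1}(1)<Y_{n+1}(0),\ p_{n+1}\le\alpha\big)\le\alpha+B\inf_{f\in\mathcal E}Q\big[|f-e|\,|c-\gamma|\big].
$$

*In particular, (1.1) holds whenever $e\in\mathcal E$.*

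The bound does not grow with the size of $\mathcal E$. If the class is misspecified, the excess harm is at most a product of its approximation error and the error of $c$.

### 3.3 Optimality of the Proposed Method

Take fitted outcome models $\hat\mu_t:\mathcal X\to[0,1]$, with plug-in versions $\hat q_t,\hat\tau,\hat\gamma$. Let $\hat a(x)$ minimize $\hat q_t(x)$ over $t$. Fix $B\ge2$ and put

$$
\mathcal X_B=\{x:\ 1/B\le f(x)\le1-1/B\text{ for all }f\in\mathcal E\}.
$$

Following the arm selection and ranking of Jin and Egami, choose

$$
g(x,t)=\mathbf 1\{t=\hat a(x)\},\quad c=\hat\gamma,\quad D=\mathcal X_B\cap\{\hat\tau>0\},\quad s=\hat\gamma/\hat\tau\ \text{ on }D. \tag{3.2}
$$

Theorem 2 bounds the welfare loss of the resulting rule $\hat\pi$. Its proof is in Appendix A.2.

**Theorem 2 (Finite-sample welfare).** *Let $\eta=\|\hat\mu_0-\mu_0\|_1+\|\hat\mu_1-\mu_1\|_1$. For every $\delta\ge0$ with $N(\delta)<\infty$,*

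$$
V^*(P)-G(\hat\pi;P)\le Q(\mathcal X_B^c)+\frac1\alpha\left\{(B+3)\,\mathbb E\eta+B^2\delta+B\,\frac{3\sqrt{\log N(\delta)}+7}{\sqrt n}\right\}.
$$

*If $\mathcal E=\{e\}$, the right side can be replaced by $Q(\mathcal X_B^c)+\alpha^{-1}(4\,\mathbb E\eta+7B/\sqrt n)$.*

For known $e$ and consistent outcome models, the choice $B=n^{1/4}$ gives $G(\hat\pi;P)\to V^*(P)$. This is the conclusion of Theorem 4.2 of Jin and Egami, with no condition on point masses.

Now suppose that $e$ is unknown and the members of $\mathcal E$ take values in $[1/B,1-1/B]$. Standard entropy bounds apply (van der Vaart and Wellner, 1996, Section 2.7). The loss beyond the outcome error is $O(\sqrt{\log n/n})$ for logistic models with bounded features and coefficients. It is $O(n^{-\beta/(2\beta+d)})$ for a $\beta$-Hölder ball on $[0,1]^d$, for any $\beta>0$. Safety is exact in both cases.

## 4 Safe Policy Learning with an Arbitrary Propensity Class

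For large classes, $V^*(P)$ may be out of reach. The proper target is then $V_{\mathcal E}(P)$. Its definition allows a different procedure for each $P$, but we show that one procedure suffices.

### 4.1 A Procedure That Is Optimal at Every Distribution

Fix nested measurable partitions $\mathcal C_k$ of $\mathcal X$ that generate its $\sigma$-field, with $|\mathcal C_k|\le2^k$. For two laws of $O$, let

$$
d_k(P',P'')=\sum_{C\in\mathcal C_k}\sum_{t,y}\big|(P'-P'')(X\in C,\,T=t,\,Y=y)\big|.
$$

For $n\ge2$, let $P_n$ and $Q_n$ be the empirical laws of $O$ and $X$. Put $k=\lceil\frac12\log_2n\rceil$ and $\varepsilon_n=(2k+1)\sqrt{2^k/n}$, so that $\varepsilon_n\to0$. We assess a policy by its worst harm rate over all models, discounting models that fit poorly:

$$
H_n(\pi)=\sup_\theta\big\{Q_n[\gamma_\theta\pi]-k\,d_k(Q_n\otimes\theta,P_n)\big\}. \tag{4.1}
$$

Let $\tau_n(x)$ be the difference between the two arm means in the cell of $\mathcal C_k$ containing $x$, or zero if an arm is empty. Let $\Pi_k$ be the finite set of policies that are constant on cells and take values in $\{0,1/k,\dots,1\}$. Define

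$$
\pi_n\in\operatorname*{arg\,max}\big\{Q_n[\tau_n\pi]:\ \pi\in\Pi_k,\ H_n(\pi)\le\alpha-\varepsilon_n\big\},
$$

with ties broken in a fixed order. The zero policy is feasible if $\varepsilon_n\le\alpha$. Otherwise we set $\pi_n=0$.

The next theorem is proved in Appendix A.3.

**Theorem 3 (Optimality for every class).** *For every class $\mathcal E$, the procedure $\pi_n$ is safe for all $n\ge2$. Moreover, for every $P$,*

$$
\lim_{n\to\infty}G(\pi_n;P)=V_{\mathcal E}(P).
$$

The theorem needs no entropy bound, uniform overlap or outcome model. The key observation is that a safe competitor must also be safe when the covariate law is the realized $Q_n$, under all models at once. This forces an approximation of its mean policy to be nearly feasible for our program.

### 4.2 When Is the Known-Propensity Optimum Attainable?

A class is *universal Glivenko–Cantelli* if $\sup_{f\in\mathcal E}|Q_n[f]-Q[f]|\to0$ almost surely for every $Q$. For a separable, uniformly bounded class on a standard Borel space, van Handel (2013, Theorem 1.3) proves that this property is equivalent to each of the following:

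- $N(\delta)<\infty$ for every $\delta>0$ and every $Q$;
- $\mathcal E$ is totally bounded in $L_1(Q)$ for every $Q$.

Theorem 4 shows that the same property governs safe policy learning. Its proof is in Appendix A.4.

**Theorem 4 (Characterization).**

*(i) If $e\in\mathcal E$ and $N(\delta)<\infty$ for all $\delta>0$, then $V_{\mathcal E}(P)=V^*(P)$.*

*(ii) Let $\mathcal E$ be convex and let $\alpha\in(0,1/2)$. There is a sequence of safe procedures whose gain converges to $V^*(P)$ at every $P$ with $e\in\mathcal E$ if and only if $\mathcal E$ is universal Glivenko–Cantelli.*

Part (i) covers logistic models with unrestricted coefficients and unbounded features, since they form a VC-subgraph class. Part (ii) separates two kinds of smoothness. A known Hölder bound suffices. Knowing only that $e:[0,1]\to[0.1,0.9]$ is continuous does not.

**Remark (Convexity).** Convexity cannot be dropped from (ii). On $\{-1,1\}^{\mathbb N}$, the functions $f_i(x)=1/2+x_i/4$ are not totally bounded under the uniform law. Yet if $e=f_i$, every member $f$ satisfies $|f-e|=-x_i(f-e)$. The proof of (i) then goes through with the single function $-x_i(t-e(x))$ in place of $\phi_1,\dots,\phi_N$.

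## 5 Safe Policy Learning with Propensity Bounds Only

Let $\ell$ and $u$ be known measurable functions with $0<\ell\le u<1$. Let $\mathcal E$ consist of all measurable $f$ with $\ell\le f\le u$. Writing $p_{ty}=p(t,y\mid\cdot)$, define

$$
\Gamma=\min\left\{p_{10}+p_{01},\ \ \frac{p_{10}}{\ell},\ \ 1-\frac{p_{11}}{u},\ \ \frac{p_{01}}{1-u},\ \ 1-\frac{p_{00}}{1-\ell}\right\}. \tag{5.1}
$$

Theorem 5 identifies the limit in Theorem 3 for this class. Its proof is in Appendix A.5.

**Theorem 5 (Exact welfare under propensity bounds).** *If $\ell\le e\le u$ and $Q$ has no atoms, then $V_{\mathcal E}(P)=V(\Gamma)$.*

Each term in (5.1) is a known bound under hidden confounding. The first is due to Tian and Pearl (2000). The others bound the two marginals when the latent propensity lies in $[\ell,u]$ (Masten et al., 2025, Lemma 2). Theorem 5 shows that a safe learner must pay their minimum at every sample size, even though no confounder is hidden. In the limit it need pay no more.

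For illustration, take Example 3 with continuous features, $e=1/2$, $\mu_1=0.98$, $\mu_0=0.5$ and $\alpha=0.02$. Then $\gamma=0.02$ and $\Gamma=0.1$. A learner who knows that assignment is logistic can safely treat everyone in the limit, gaining $0.48$. A learner who knows only the bounds can treat at most $20\%$ on average, gaining $0.096$.

## 6 Discussion

Exact safety and optimal welfare do not require a known propensity score. It suffices to know a universal Glivenko–Cantelli class that contains it, and among convex classes nothing weaker suffices. For larger classes, one procedure still attains the best welfare that safety permits.

The results have limits. Exact safety presumes unconfoundedness and $e\in\mathcal E$, although Theorem 1 bounds the effect of a misspecified class. The convergence in Theorem 3 is pointwise and comes without a rate. We do not claim that the rate in Theorem 2 is optimal. Finally, the maximizations in (3.1) and (4.1) can be computationally demanding, and we have not studied their numerical performance.

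## References

Bai, T. and Jin, Y. (2026). Conformal selective prediction with general risk control. arXiv:2603.24704.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* 89.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* 16.

Gibbs, I., Cherian, J. J. and Candès, E. J. (2025). Conformal prediction with conditional guarantees. *J. R. Stat. Soc. B* 87.

Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

Jin, Y. and Candès, E. J. (2023). Selection by prediction with conformal p-values. *J. Mach. Learn. Res.* 24.

Jin, Y. and Egami, N. (2026). Conformal policy learning with distribution-free safety guarantees. arXiv:2609.17296.

Jin, Y., Ren, Z. and Candès, E. J. (2023). Sensitivity analysis of individual treatment effects: A robust conformal inference approach. *Proc. Natl. Acad. Sci.* 120.

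Kallus, N. (2022). What's the harm? Sharp bounds on the fraction negatively affected by treatment. *NeurIPS* 35.

Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica* 86.

Li, H., Zheng, C., Cao, Y., Geng, Z., Liu, Y. and Wu, P. (2023). Trustworthy policy learning under the counterfactual no-harm criterion. *ICML*.

Manski, C. F. (2004). Statistical treatment rules for heterogeneous populations. *Econometrica* 72.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.

Masten, M. A., Poirier, A. and Ren, M. (2025). A general approach to relaxing unconfoundedness. arXiv:2501.15400.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89.

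Rüschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. *J. Statist. Plann. Inference* 139.

Scauda, M., Freidling, T. and Zhao, Q. (2026). Counterfactual optimization of policy interventions: Lexical ordering and leapfrogging. arXiv:2608.20505.

Schlag, K. H. (2008). A new method for constructing exact tests without making any assumptions. Working paper, Universitat Pompeu Fabra.

Tao, C., Zhou, Z. and Yang, Y. (2026). Impossibility of distribution-free predictive inference for individual treatment effects. arXiv:2605.05051.

Tian, J. and Pearl, J. (2000). Probabilities of causation: Bounds and identification. *Ann. Math. Artif. Intell.* 28.

Tibshirani, R. J., Barber, R. F., Candès, E. J. and Ramdas, A. (2019). Conformal prediction under covariate shift. *NeurIPS* 32.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

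van Handel, R. (2013). The universal Glivenko–Cantelli property. *Probab. Theory Related Fields* 155.

Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

Yang, Y., Kuchibhotla, A. K. and Tchetgen Tchetgen, E. (2024). Doubly robust calibration of prediction sets under covariate shift. *J. R. Stat. Soc. B* 86.

Zhang, Z., Wang, C., Nie, L. and Soon, G. (2013). Assessing the heterogeneity of treatment effects via potential outcomes of individual patients. *J. R. Stat. Soc. C* 62.

## A Technical proofs

**Measurability.** Replacing $\mathcal E$ by a countable dense subset does not change $\mathcal X_B$, $\max_fK_f$ or $H_n$. In $H_n$ we may also restrict $\nu_0,\nu_1$ to rational step functions on the partitions $\mathcal C_j$, $j\ge1$, because these partitions separate points. All three objects are therefore measurable.

**Ranks.** In A.1 and A.2 we condition on the training sample. Let $J$ be the distribution function of $s(X)$, and put

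$$
S=(1-U)J(s(X)-)+UJ(s(X)).
$$

Then $S$ is uniform on $(0,1)$, and $s(X)=J^{-1}(S)$ almost surely (Rüschendorf, 2009). The variable $S$ is nondecreasing in the lexicographic order of $(s(X),U)$, and ties among the $S_i$ have probability zero. Thus, almost surely, $i\preceq n+1$ if and only if $S_i\le S_{n+1}$.

### A.1 Proof of Theorem 1

Fix $f\in\mathcal E$ and let $r_f=eW_f(\cdot,1)+(1-e)W_f(\cdot,0)$. Since $fW_f(\cdot,1)+(1-f)W_f(\cdot,0)=1$, we have on $D$

$$
|r_f-1|=|e-f|\,|W_f(\cdot,1)-W_f(\cdot,0)|\le B|e-f|.
$$

Since $q_t\ge\gamma$ and $W_f\ge0$, we also have on $D$

$$
\mathbb E[\psi_f\mid X]\ge c+r_f(\gamma-c)=\gamma+(r_f-1)(\gamma-c).
$$

Define

$$
R(v)=\mathbb E[\gamma\mathbf 1_D\mathbf 1\{S\le v\}],\qquad R_f(v)=\mathbb E[\psi_f\mathbf 1\{S\le v\}],\qquad b=B\,Q[|f-e||c-\gamma|].
$$

The first two displays give $R_f(v)\ge R(v)-b$. The function $R$ is continuous and nondecreasing, with $R(0)=0$ and $R(1)\le1\le B$.

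The function $\rho$ is increasing. If $\rho(0)>\alpha$, nobody is treated. Otherwise let $k_\alpha$ be the largest $k$ with $\rho(k)\le\alpha$, and put

$$
\Phi(r)=\mathbb P\Big\{\mathrm{Bin}\Big(n,\frac{A+r}{A+B}\Big)\le k_\alpha\Big\}\quad\text{for }-A\le r\le B.
$$

Set $\Phi(r)=1$ for $r<-A$. Then $\Phi$ is nonincreasing.

Given the test unit and $S_{n+1}=v$, the count $K_f$ is binomial with $n$ trials and success probability $(A+R_f(v))/(A+B)$. Treatment requires $X_{n+1}\in D$ and $K_f\le k_\alpha$. The harm rate is therefore at most

$$
\mathbb E[\gamma\mathbf 1_D\,\Phi(R_f(S))]\le\int_0^1\Phi(R(v)-b)\,dR(v)=\int_0^{R(1)}\Phi(r-b)\,dr\le b+\rho(k_\alpha)\le b+\alpha.
$$

Taking the infimum over $f$ completes the proof. ∎

### A.2 Proof of Theorem 2

Let $\hat R(v)=\mathbb E[\hat\gamma\mathbf 1_D\mathbf 1\{S\le v\}]$ and $N=N(\delta)$. Note that $A+B\le2B$, and that $\|\hat\gamma-\gamma\|_1$ and $\|\hat\tau-\tau\|_1$ are both at most $\eta$.

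**Step 1: a bound on $\rho$.** For $k<n$, let $M$ be the $(k+1)$-th smallest of $n$ independent uniforms. Then $\mathbb P\{\mathrm{Bin}(n,x)\le k\}=\mathbb P(M>x)$, so $\rho(k)=\mathbb E((A+B)M-A)_+$. We have $\mathbb EM=(k+1)/(n+1)\le k/n+1/(2\sqrt n)$ and $\operatorname{Var}M\le1/(4n)$. Hence

$$
\rho(k)\le\big((A+B)k/n-A\big)_++2B/\sqrt n. \tag{A.1}
$$

This also holds for $k=n$, since $\rho(n)=B$.

**Step 2: a bound on the p-value.** Pick a member $f^{(j)}\in\mathcal E$ in each of the $N$ brackets, and set

$$
\bar\psi_j=\min\{B,\ \psi_{f^{(j)}}+B^2(f_j^+-f_j^-)\}\in[-A,B].
$$

The map $z\mapsto1/z$ is $B^2$-Lipschitz on $[1/B,1]$, and $|Z-c|\le1$. So $\psi_f\le\bar\psi_j$ for every $f\in\mathcal E$ in bracket $j$. Under (3.2),

$$
\mathbb E[\psi_f\mid X]=\mathbf 1_D\{\hat\gamma+r_f(q_{\hat a}-\hat q_{\hat a})\},\qquad 0\le r_f\le B\ \text{ on }D.
$$

It follows that

$$
\mathbb E[\bar\psi_j\mathbf 1\{S\le v\}]\le\hat R(v)+B\eta+B^2\delta. \tag{A.2}
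$$

When $S_{n+1}=v$ and $f$ lies in bracket $j$,

$$
\frac{K_f}n\le\frac1n\sum_i\mathbf 1\{S_i\le v,\ \xi_i<\bar\psi_j(O_i)\}+\frac1n\sum_i\mathbf 1\{S_i>v,\ \xi_i<0\}.
$$

The right side has mean $(A+\mathbb E[\bar\psi_j\mathbf 1\{S\le v\}])/(A+B)$.

As a function of $v\in[0,1]$, the first average is the empirical distribution function of the variable equal to $S$ on $\{\xi<\bar\psi_j\}$ and to $2$ otherwise. The second is likewise an empirical survival function, and it does not depend on $j$. Let $\Delta$ be the largest uniform deviation of these $N+1$ functions from their means.

Each deviation exceeds $z$ with probability at most $2\exp(-2nz^2)$ (Massart, 1990). Hence $\mathbb P(\Delta>z)\le4N\exp(-2nz^2)$. Integrating gives $\mathbb E\Delta^2\le(1+\log(4N))/(2n)$, and so

$$
4\,\mathbb E\Delta\le(3\sqrt{\log N}+5)/\sqrt n. \tag{A.3}
$$

By (A.1) and (A.2), whenever $X_{n+1}\in D$,

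$$
p_{n+1}\le\hat R(S_{n+1})+\Xi,\qquad \Xi=B\eta+B^2\delta+4B\Delta+2B/\sqrt n. \tag{A.4}
$$

Here $\Xi$ is independent of the test unit and of $U_{n+1}$.

**Step 3: a Neyman–Pearson comparison.** We claim that, if $a>0$ and $Q[\hat\gamma\mathbf 1_D\pi]\le a$, then

$$
\mathbb E[\hat\tau\mathbf 1_D\mathbf 1\{\hat R(S)\le a\}]\ge Q[\hat\tau\mathbf 1_D\pi]. \tag{A.5}
$$

This is immediate if $\hat R(1)\le a$. Otherwise let $v_a$ be the largest solution of $\hat R(v)=a$, and put $\lambda=J^{-1}(v_a)$. Almost surely, $s\le\lambda$ on $\{S\le v_a\}$ and $s\ge\lambda$ on its complement. Since $0<\hat R(v_a)<\hat R(1)$, we have $0<\lambda<\infty$. Therefore

$$
\mathbf 1_D(\lambda\hat\tau-\hat\gamma)(\mathbf 1\{S\le v_a\}-\pi)\ge0.
$$

Taking expectations and using $\hat R(v_a)=a$ gives (A.5).

**Step 4: conclusion.** Fix $\pi$ with $Q[\gamma\pi]\le\alpha$, so that $Q[\hat\gamma\pi]\le\alpha+\eta$. Our rule treats only within $D$, where $\hat\tau>0$. By (A.4), it treats every unit in $D$ with $\hat R(S)\le\alpha-\Xi$.

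If $\Xi<\alpha$, apply (A.5) with $a=\alpha-\Xi$ to the policy $\pi\cdot(\alpha-\Xi)/(\alpha+\eta)$. Conditioning on the calibration data and their auxiliary variables, we obtain

$$
\mathbb E[\hat\tau\hat\pi\mid\text{data}]\ge Q[\hat\tau\mathbf 1_D\pi]-(\Xi+\eta)/\alpha.
$$

If $\Xi\ge\alpha$, the same inequality holds because its right side is nonpositive. Also,

$$
Q[\hat\tau\mathbf 1_D\pi]\ge Q[\hat\tau\mathbf 1_{\mathcal X_B}\pi]\ge Q[\tau\pi]-\eta-Q(\mathcal X_B^c).
$$

Replacing $\hat\tau\hat\pi$ by $\tau\hat\pi$ costs at most another $\eta$. Averaging over all data and maximizing over $\pi$ gives

$$
V^*(P)-G(\hat\pi;P)\le Q(\mathcal X_B^c)+\mathbb E[\Xi+3\eta]/\alpha.
$$

The first claim now follows from (A.3). If $\mathcal E=\{e\}$, take $\delta=0$ and $N=1$. Since $r_e=1$, the term $B\eta$ in (A.2) becomes $\eta$, which gives the second claim. ∎

### A.3 Proof of Theorem 3

**Safety.** We may assume $\varepsilon_n\le\alpha$. Let the truth be $Q\otimes\theta_0$ for a model $\theta_0$. Each summand of $d_k(Q_n\otimes\theta_0,P_n)$ is the absolute value of an average of centered i.i.d. variables. These variables have variance at most $P(X\in C,T=t,Y=y)$. By the Cauchy–Schwarz inequality,

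$$
\mathbb E\,d_k(Q_n\otimes\theta_0,P_n)\le2\sqrt{2^k/n}.
$$

In the same way, for any $P$,

$$
\mathbb E\,d_k(P_n,P)\le2\sqrt{2^k/n},\qquad \mathbb E\sum_{C\in\mathcal C_k}\big|(Q_n-Q)[\gamma\mathbf 1_C]\big|\le\sqrt{2^k/n}. \tag{A.6}
$$

Taking $\theta=\theta_0$ in (4.1), feasibility of $\pi_n$ gives

$$
Q[\gamma\pi_n]\le\alpha-\varepsilon_n+k\,d_k(Q_n\otimes\theta_0,P_n)+\sum_{C\in\mathcal C_k}\big|(Q_n-Q)[\gamma\mathbf 1_C]\big|.
$$

The right side has expectation at most $\alpha$. This proves (2.1), and hence $G(\pi_n;P)\le V_{\mathcal E}(P)$ for every $P$.

**Consistency of the objective.** Now fix any $P$, and let

$$
b_n=\max_{\pi\in\Pi_k}\big|Q_n[\tau_n\pi]-Q[\tau\pi]\big|\le d_k(P_n,P)+\|\tau_n-\tau\|_1.
$$

On a cell $C$ with $Q(C)>0$, put $\tilde p(t,y\mid x)=P_n(X\in C,T=t,Y=y)/Q(C)$. Its $L_1(Q)$ distance from the cell averages of $p$ is at most $d_k(P_n,P)$. Those cell averages converge to $p$ by martingale convergence. By (A.6), $\tilde p(\cdot\mid X)\to p(\cdot\mid X)$ in probability for an independent $X\sim Q$.

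Both $\tau_n$ and $\tau$ are obtained from the map

$$
p\longmapsto\frac{p_{11}}{p_{10}+p_{11}}-\frac{p_{01}}{p_{00}+p_{01}},
$$

applied to $\tilde p$ and $p$ respectively. This map is continuous at $p(\cdot\mid x)$ because $0<e(x)<1$. Bounded convergence gives $\mathbb Eb_n\to0$.

**Approximating a competitor.** Fix a safe $F$ with sample size $m$, and fix $\zeta>0$. For each of the $4^m$ patterns of treatments and outcomes, view $F$ as a function on $\mathcal X^{m+1}$. Let $F'$ be its $Q^{m+1}$-average over products of cells of $\mathcal C_j$, with $F'=0$ on null products.

Let $\Lambda:\mathcal X^{m+1}\to[0,1]$ be the maximum of $|F-F'|$ over the patterns. By martingale convergence, we can fix $j$ so that $Q^{m+1}[\Lambda]\le\zeta$. The policy $\pi'=\pi_{F',P}$ is constant on the cells of $\mathcal C_j$, and

$$
Q[\tau\pi']\ge G(F;P)-\zeta.
$$

**The approximation is nearly feasible.** For every realized sample and every model $\theta$, apply (2.1) with $Q'=Q_n$. Then

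$$
\begin{aligned}
\alpha&\ge Q_n[\gamma_\theta\,\pi_{F,Q_n\otimes\theta}]\\
&\ge Q_n[\gamma_\theta\,\pi_{F',Q_n\otimes\theta}]-Q_n^{m+1}[\Lambda]\\
&\ge Q_n[\gamma_\theta\pi']-m\,d_j(Q_n\otimes\theta,P)-Q_n^{m+1}[\Lambda].
\end{aligned}
$$

The last step replaces the $m$ factors $Q_n\otimes\theta$ by $P$ one at a time. It uses that $F'$ depends on the features only through their cells.

For large $n$ we have $k\ge\max\{j,m\}$. Then $d_j\le d_k$, and

$$
m\,d_j(Q_n\otimes\theta,P)\le k\,d_k(Q_n\otimes\theta,P_n)+m\,d_j(P_n,P).
$$

Taking the supremum over $\theta$ gives

$$
H_n(\pi')\le\alpha+\Xi_n,\qquad \Xi_n=Q_n^{m+1}[\Lambda]+m\,d_j(P_n,P).
$$

At most a fraction $(m+1)^2/n$ of the index tuples in $Q_n^{m+1}[\Lambda]$ contain a repeated index. Together with (A.6), this shows that $\limsup_n\mathbb E\Xi_n\le\zeta$.

**Conclusion.** The function $H_n$ is monotone in $\pi$. Its penalty is nonnegative, so $H_n(\lambda\pi)\le\lambda H_n(\pi)$ for $\lambda\in[0,1]$.

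For large $n$, multiply $\pi'$ by $(\alpha-\varepsilon_n)/(\alpha+\Xi_n)$ and round down to a multiple of $1/k$. The result is a feasible member of $\Pi_k$. It differs from $\pi'$ by at most $(\Xi_n+\varepsilon_n)/\alpha+1/k$ everywhere. Since $\pi_n$ is a maximizer,

$$
Q[\tau\pi_n]\ge Q[\tau\pi']-(\Xi_n+\varepsilon_n)/\alpha-1/k-2b_n.
$$

Thus $\liminf_nG(\pi_n;P)\ge G(F;P)-\zeta-\zeta/\alpha$. Let $\zeta\downarrow0$ and take the supremum over $F$. ∎

### A.4 Proof of Theorem 4

**Part (i).** We need only show that $V_{\mathcal E}(P)\ge V^*(P)$. Take $\pi_0$ with $Q[\gamma\pi_0]\le\alpha$. For $\varepsilon\in(0,1/2)$, let

$$
\pi=(1-\varepsilon)\,\pi_0\,\mathbf 1\{\varepsilon\le e\le1-\varepsilon\}.
$$

Since $Q[\tau\pi]\to Q[\tau\pi_0]$ as $\varepsilon\downarrow0$, it suffices to verify the hypothesis of Lemma B.1 for $\pi$.

Let $a(x)$ minimize $q_t(x)$ over $t$, and let $e_a(x)=P(T=a(x)\mid X=x)$. Choose $\delta>0$ with $\delta+3\delta/\varepsilon\le\varepsilon\alpha$. Cover $\mathcal E$ by $N=N(\delta)$ brackets with values in $[0,1]$, and put $\sigma_j=\operatorname{sign}(f_j^--e)$. Define the bounded functions

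$$
\phi_0=\frac{\pi(X)\mathbf 1\{T=a(X)\}Z}{e_a(X)},\qquad
\phi_j=\sigma_j(X)(T-e(X))+2(f_j^+-f_j^-)(X),\quad 1\le j\le N.
$$

Then $P[\phi_0]=Q[\gamma\pi]\le(1-\varepsilon)\alpha$, and $P[\phi_j]\le2\delta$ for $j\ge1$.

Suppose that $P'=Q'\otimes\theta$ satisfies $P'[\phi_j]\le P[\phi_j]+\delta$ for all $j\ge0$. Let the propensity $f$ of $\theta$ lie in bracket $j$. Pointwise,

$$
|f-e|\le\sigma_j(f_j^--e)+(f_j^+-f_j^-)\le\sigma_j(f-e)+2(f_j^+-f_j^-).
$$

Hence $Q'[|f-e|]\le P'[\phi_j]\le3\delta$.

Under $P'$, the conditional mean of $Z$ in either arm lies in $[\gamma_\theta,1]$. Where $\pi>0$, the ratio $P'(T=a(X)\mid X)/e_a(X)$ is at least $1-|f-e|/\varepsilon$. Therefore

$$
Q'[\gamma_\theta\pi]\le P'[\phi_0]+Q'[|f-e|]/\varepsilon\le(1-\varepsilon)\alpha+\delta+3\delta/\varepsilon\le\alpha.
$$

This is the hypothesis of Lemma B.1.

**Part (ii).** Sufficiency follows from part (i), Theorem 3 and van Handel's theorem. For necessity, suppose that $\mathcal E$ is not universal Glivenko–Cantelli. We construct $P$ with $e\in\mathcal E$ and $V_{\mathcal E}(P)<V^*(P)$.

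*Step 1: an oscillating sequence.* By van Handel's theorem, there are $Q_0$, $\delta>0$ and $f_1,f_2,\ldots\in\mathcal E$ with pairwise $L_1(Q_0)$ distances at least $\delta$. Write $\rightharpoonup$ for weak convergence in $L_2$. Passing to subsequences, we may assume

$$
f_k\rightharpoonup\bar f,\qquad I_k:=\mathbf 1\{f_k>\bar f\}\rightharpoonup\lambda,\qquad(f_k-\bar f)_+\rightharpoonup w.
$$

Then $(f_k-\bar f)_-\rightharpoonup w$ as well, and $2Q_0[w]=\lim_kQ_0[|f_k-\bar f|]\ge\delta/2$. Since $|f_k-\bar f|\le1$, we have $w\le\min\{\lambda,1-\lambda\}$ almost everywhere.

By Mazur's lemma, $\bar f$ is a norm limit of convex combinations of the $f_k$. Convexity thus provides $e\in\mathcal E$ with $Q_0[|e-\bar f|]<Q_0[w]$. For some $w_0>0$, the set $\{|e-\bar f|<w,\ w\ge w_0\}$ therefore has positive measure. Let $Q$ be $Q_0$ conditioned on this set. All the weak limits persist under $Q$, and from now on we work $Q$-almost everywhere.

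Define $e^+=\bar f+w/\lambda$ and $e^-=\bar f-w/(1-\lambda)$. Then

$$
f_kI_k\rightharpoonup\lambda e^+,\qquad f_k(1-I_k)\rightharpoonup(1-\lambda)e^-,\qquad 0\le e^-<e<e^+\le1.
$$

Write $e=\omega e^++(1-\omega)e^-$, where $0<\omega<1$. Put

$$
h_k=\frac\omega\lambda I_k+\frac{1-\omega}{1-\lambda}(1-I_k)\le\frac1{w_0}.
$$

*Step 2: outcomes that follow the oscillation.* Let $P$ have covariate law $Q$, propensity $e$, $\mu_0=1/2$ and $\mu_1=1-\alpha$. Then $\gamma=\alpha$, so treating everyone is feasible, and $V^*(P)=1/2-\alpha>0$.

With $b=\min\{\alpha,1/2-\alpha\}$, set

$$
q^+=\alpha-b(1-\omega)e^-,\qquad q^-=\alpha+b\,\omega e^+,\qquad q^{(k)}=q^+I_k+q^-(1-I_k).
$$

These functions take values in $[0,1/2]$. The model $\theta_k=(f_k,\,1/2,\,1-q^{(k)})$ thus has $\gamma_{\theta_k}=q^{(k)}$. By Step 1,

$$
h_k\rightharpoonup1,\qquad h_kf_k\rightharpoonup e,\qquad h_kf_kq^{(k)}\rightharpoonup\omega e^+q^++(1-\omega)e^-q^-=\alpha e.
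$$

These three limits give $h_kp_{\theta_k}(t,y\mid\cdot)\rightharpoonup p(t,y\mid\cdot)$ for all $(t,y)$. In contrast,

$$
h_k\gamma_{\theta_k}\rightharpoonup\kappa:=\omega q^++(1-\omega)q^-=\alpha+b\,\omega(1-\omega)(e^+-e^-)>\alpha.
$$

Any policy with $Q[\kappa\pi]\le\alpha$ satisfies $Q[1-\pi]\ge Q[\kappa(1-\pi)]\ge Q[\kappa]-\alpha$. Lemma B.2 now gives

$$
V_{\mathcal E}(P)\le V(\kappa)\le\big\{1-(Q[\kappa]-\alpha)\big\}V^*(P)<V^*(P).\qquad∎
$$

### A.5 Proof of Theorem 5

**Lower bound.** The five terms of (5.1) are the conditional means under $P$ of

$$
Z,\qquad\frac{T(1-Y)}\ell,\qquad1-\frac{TY}u,\qquad\frac{(1-T)Y}{1-u},\qquad1-\frac{(1-T)(1-Y)}{1-\ell}.
$$

Consider any model $\theta=(f,\nu_0,\nu_1)$. The first variable has conditional mean $f(1-\nu_1)+(1-f)\nu_0$. Since $\ell\le f\le u$, the next two have conditional mean at least $1-\nu_1$, and the last two at least $\nu_0$. All five means are thus at least $\gamma_\theta$.

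Let $\psi(O)$ be the variable in this list that attains the minimum in (5.1) at $X$. Given $\pi_0$ with $Q[\Gamma\pi_0]\le\alpha$, put

$$
\pi=(1-\varepsilon)\,\pi_0\,\mathbf 1\{\ell\ge\varepsilon,\ u\le1-\varepsilon\},\qquad\phi=\pi\psi.
$$

Then $\phi$ is bounded and $P[\phi]\le(1-\varepsilon)\alpha$. Moreover, $Q'[\gamma_\theta\pi]\le(Q'\otimes\theta)[\phi]$ for all $Q'$ and $\theta$. Lemma B.1 applies with $\delta=\varepsilon\alpha$. Letting $\varepsilon\downarrow0$ and maximizing over $\pi_0$ gives $V_{\mathcal E}(P)\ge V(\Gamma)$.

**Upper bound.** Since $\ell\le e\le u$, we have $0\le\Gamma\le1$. We claim that

$$
a:=\max\{\Gamma-p_{01},\ \ell\Gamma,\ e-u(1-\Gamma)\}\ \le\ \min\{p_{10},\ u\Gamma,\ e-\ell(1-\Gamma)\}. \tag{A.7}
$$

Recall that $e=p_{10}+p_{11}=1-p_{00}-p_{01}$. Each entry of the following table implies that its row label is at most its column label. Every entry holds by (5.1) or by $\ell\le e\le u$.

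| | $p_{10}$ | $u\Gamma$ | $e-\ell(1-\Gamma)$ |
|---|---|---|---|
| $\Gamma-p_{01}$ | $\Gamma\le p_{10}+p_{01}$ | $\Gamma\le p_{01}/(1-u)$ | $\Gamma\le1-p_{00}/(1-\ell)$ |
| $\ell\Gamma$ | $\Gamma\le p_{10}/\ell$ | $\ell\le u$ | $\ell\le e$ |
| $e-u(1-\Gamma)$ | $\Gamma\le1-p_{11}/u$ | $e\le u$ | $\ell\le u$ |

Let $\theta'$ have propensity $a/\Gamma$, or $e$ where $\Gamma=0$, together with $\nu_0=1$ and $\nu_1=0$. By (A.7), its propensity lies in $[\ell,u]$. Also $\gamma_{\theta'}=1$.

The measure $\Gamma p_{\theta'}$ puts mass $a\le p_{10}$ on $(t,y)=(1,0)$ and mass $\Gamma-a\le p_{01}$ on $(0,1)$. So $p-\Gamma p_{\theta'}$ is nonnegative and has total mass $1-\Gamma$. Its mass on $\{t=1\}$ is $e-a$, which lies between $\ell(1-\Gamma)$ and $u(1-\Gamma)$ by (A.7). Hence there is a model $\theta''$ with

$$
p=\Gamma p_{\theta'}+(1-\Gamma)p_{\theta''}.
$$

Since $Q$ has no atoms, there are indicator functions $I_k$ with $Q[I_k\mathbf 1_C]=Q[\Gamma\mathbf 1_C]$ for all $C\in\mathcal C_k$. The partitions are nested and generate the $\sigma$-field, so $I_k\rightharpoonup\Gamma$.

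Let $\theta_k$ agree with $\theta'$ where $I_k=1$ and with $\theta''$ elsewhere. Its propensity lies in $\mathcal E$, and

$$
p_{\theta_k}\rightharpoonup p,\qquad\gamma_{\theta_k}\rightharpoonup\kappa:=\Gamma+(1-\Gamma)\gamma_{\theta''}\ge\Gamma.
$$

Lemma B.2 with $h_k=1$ gives $V_{\mathcal E}(P)\le V(\kappa)\le V(\Gamma)$. ∎

## B Auxiliary lemmas

**Lemma B.1.** *Let $\pi$ be a policy, let $\{\phi_j\}$ be finitely many bounded measurable functions of $O$, and let $\delta>0$. Suppose that every $P'=Q'\otimes\theta$ with $\max_j(P'-P)[\phi_j]\le\delta$ satisfies $Q'[\gamma_\theta\pi]\le\alpha$. Then $V_{\mathcal E}(P)\ge Q[\tau\pi]$.*

*Proof.* Given $m$ observations with empirical law $P_m$, follow $\pi$ if $\max_j(P_m-P)[\phi_j]\le\delta/2$. Otherwise treat nobody.

If $\max_j(P'-P)[\phi_j]\le\delta$, then (2.1) holds at $P'$ by assumption. For any other $P'$, Chebyshev's inequality bounds the probability of following $\pi$ by $4\max_j\|\phi_j\|_\infty^2/(m\delta^2)$. This is at most $\alpha$ for large $m$, uniformly in $P'$, so the procedure is then safe. Under $P$, it follows $\pi$ with probability tending to one. ∎

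**Lemma B.2.** *Let $\theta_k$ be models, and let $h_k\ge0$ be uniformly bounded measurable functions. Suppose that, weakly in $L_2(Q)$,*

$$
h_kp_{\theta_k}(t,y\mid\cdot)\rightharpoonup p(t,y\mid\cdot)\ \text{ for all }(t,y),\qquad h_k\gamma_{\theta_k}\rightharpoonup\kappa.
$$

*Then $V_{\mathcal E}(P)\le V(\kappa)$.*

*Proof.* Summing over $(t,y)$ shows that $z_k=Q[h_k]\to1$. Let $F$ be safe with sample size $m$. Apply (2.1) to $\theta_k$ and the covariate law $z_k^{-1}h_k\,dQ$:

$$
\sum_{(t_i,y_i)_{i\le m}}\int F(o_1,\dots,o_m,x)\,h_k(x)\gamma_{\theta_k}(x)\prod_{i=1}^mh_k(x_i)\,p_{\theta_k}(t_i,y_i\mid x_i)\,dQ^{m+1}\le\alpha z_k^{m+1}.
$$

A tensor product of uniformly bounded, weakly convergent sequences converges weakly to the product of the limits. Indeed, this is immediate against product test functions, and their span is dense in $L_2(Q^{m+1})$.

Letting $k\to\infty$ therefore gives $Q[\kappa\,\pi_{F,P}]\le\alpha$. Hence $G(F;P)\le V(\kappa)$. ∎
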